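# Instability of the undamped semismooth Newton method for two-dimensional Bingham flow with large regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual semismooth Newton method, with projected multiplier and without line search, for the Tikhonov (Huber) regularization of stationary planar Bingham flow. Computations suggest that it converges globally and independently of the mesh. We prove that both properties fail when the regularization parameter $\gamma$ is large compared with the viscosity $\mu$. Consider any flow with a yielded zone and a zone of stress strictly below the yield value. For all large $\gamma$, with countably many exceptions for one of two multiplier updates, the regularized solution is an unstable fixed point of the iteration: suitable smooth perturbations, arbitrarily small in $W^{1,p}$ with $p<\infty$, are amplified exponentially up to a fixed size. The same happens on all sufficiently fine meshes of any consistent discretization. For large $\gamma/\mu$ we also construct a piecewise linear discretization, with one interior node, on which the iteration does not converge. For $\gamma<\mu$ the convergence is global and mesh independent.

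*Key words.* Bingham fluids, semismooth Newton methods, mesh independence, norm gap, laminates.

## 1. Introduction

A Bingham material deforms only where its stress exceeds a threshold. Its stationary flows solve a variational inequality of the second kind, whose theory is developed in [9, 11].

An efficient way to compute them was proposed by De los Reyes and González, for pipes in [7] and for planar domains in [8]. The dual problem is regularized, and the optimality system is solved by a semismooth Newton method in the velocity and the multiplier. The multiplier is projected onto its feasible set when the matrix is assembled, and full steps are taken. The method goes back to work on total variation by Chan, Golub and Mulet [5] and by Hintermüller and Stadler [13]. In [8], local superlinear convergence is obtained on each fixed mesh. Global convergence is expected there because every step is a descent direction, and the reported iteration counts suggest little dependence on the mesh.

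Mesh independence is usually deduced from convergence in function space [1, 14]. Here that argument meets a *norm gap*: the constitutive law is semismooth from $L^p$ to $L^2$ only for $p>2$ (cf. [17]), and the Newton step gains no integrability. The same difficulty occurs in elastoplasticity [12, 16]. Recent superlinear convergence results for related methods [2, 3, 6] concern discretized problems. Cycles are known for the Newton-min method for complementarity problems [4]. To our knowledge, it has remained open whether the method of [8, 13] converges globally, and whether the norm gap actually prevents mesh-independent local convergence.

We answer both questions for large $\gamma/\mu$. Our main result, Theorem 3.3, shows that the regularized solution is unstable under the Newton iteration whenever the flow has a yielded zone and a strictly subcritical zone. For one of the two multiplier updates, countably many values of $\gamma/\mu$ are excluded. As a consequence, no neighborhood in the energy norm admits a mesh-independent convergence rate, however slow. Theorem 3.5 gives a finite element example on which the iteration never converges.

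The instability comes from a microstructure that reproduces itself. A small soft region drives a much larger stiff region beyond the yield limit. The projection then cuts off a thin, intense counter-stress, and the large region becomes an unbalanced soft region for the next step. Iterated laminates and their description by networks are classical [15], as is their use in counterexamples [10]. What is new is a laminate that steers an arbitrary number of Newton steps.

Section 2 states the problem, and Section 3 the algorithm and the results. Section 4 analyzes the iteration on series-parallel networks. Section 5 transfers this analysis to flows, and Section 6 contains the nonconvergent example.

## 2. Problem statement

We write $|\cdot|$ for the Frobenius norm and for Lebesgue measure, and $(\cdot,\cdot)$, $\|\cdot\|$ for the scalar product and norm of $L^2$. The symmetric gradient is denoted by $\mathcal E$.

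Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ have positive length. The rest of the boundary is stress free. Set
$$Y_0=\{v\in H^1(\Omega)^2:\operatorname{div}v=0,\ v=0\text{ on }\Gamma_D\},\qquad Y_D=y_D+Y_0,$$
where $y_D\in H^1(\Omega)^2$ is divergence free. Let $\mu,g>0$ and $f\in L^2(\Omega)^2$; our $g$ is the $\tilde g$ of [8]. The Bingham velocity $\bar y\in Y_D$ and a symmetric multiplier $\bar q$ satisfy
$$2\mu(\mathcal Ey,\mathcal Ev)+(q,\mathcal Ev)=(f,v)\quad\text{for all }v\in Y_0,\tag{2.1}$$
together with $|\bar q|\le g$ and $\bar q:\mathcal E\bar y=g|\mathcal E\bar y|$. The regularized solution $(y_\gamma,q_\gamma)$ satisfies (2.1) and
$$q_\gamma=g\,P(\gamma\mathcal Ey_\gamma/g),\qquad P(\xi)=\xi/\max(1,|\xi|).$$

**Definition 2.1.** Let $0<\rho<1$. A set $G\subset\Omega$ of positive measure is *$\rho$-subcritical* if $|q_\gamma|\le\rho g$ on $G$ and each level set of $|q_\gamma|$ meets $G$ in a null set.

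**Proposition 2.2.** *Suppose that $\mathcal E\bar y\not\equiv0$ and that some multiplier satisfies $|\bar q|<g$ on a set of positive measure. Then there is $\rho<1$ such that a $\rho$-subcritical set exists for all large $\gamma$.*

*Proof.* The tensors $\mathcal E\bar y$ and $\mathcal Ey_\gamma-q_\gamma/\gamma$ lie in the normal cones of the ball of radius $g$ at $\bar q$ and $q_\gamma$, respectively. Subtracting the two equations (2.1) therefore gives
$$2\mu\|\mathcal E(y_\gamma-\bar y)\|^2+\gamma^{-1}(q_\gamma-\bar q,q_\gamma)\le0 .$$
Hence $\|q_\gamma\|\le\|\bar q\|$ and $\mathcal Ey_\gamma\to\mathcal E\bar y$. Choose $\rho<1$ with $\rho^2g^2|\Omega|>\|\bar q\|^2$. Then $\{|q_\gamma|<\rho g\}$ has positive measure, and so does $\{|q_\gamma|=g\}$ for large $\gamma$.

The regularized law is Lipschitz and strongly monotone. The standard difference quotient argument, applied to a local stream function, gives $\mathcal Ey_\gamma\in H^1_{\rm loc}$. Thus $u=\min(|q_\gamma|,\rho g)$ is a nonconstant function in $H^1_{\rm loc}$. Let $G$ be $\{|q_\gamma|<\rho g\}$ with the countably many level sets of positive measure removed. If $|G|=0$, then $\nabla u=0$ a.e., a contradiction. ∎

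From now on we replace $y$ by $\gamma y/g$, and $q,f$ by $q/g,f/g$. With
$$\varepsilon=2\mu/\gamma,\qquad\kappa=1+\varepsilon,$$
the regularized solution, now written $(y^*,q^*)$, satisfies
$$(\varepsilon e^*+q^*,\mathcal Ev)=(f,v)\quad(v\in Y_0),\qquad e^*=\mathcal Ey^*,\qquad q^*=P(e^*).$$

## 3. The semismooth Newton method

### 3.1. The algorithm and its discretization

For symmetric matrices $e,\lambda,\xi$, let
$$Q(e,\lambda;\xi)=P(e)+H(e,\lambda)(\xi-e),\qquad 
H(e,\lambda)=\begin{cases}I,&|e|<1,\\[2pt] \dfrac1{|e|}\Big(I-\lambda\otimes\dfrac e{|e|}\Big),&|e|\ge1.\end{cases}$$
Points with $|e|\ge1$ are called *active*. For $|\lambda|\le1$, the operator norm of $H-I$ is at most one, so $H$ is positive semidefinite. In that case also $|Q(e,\lambda;\xi)|\le1+2|\xi|$.

**Algorithm (GSSN).** Choose $y_0\in Y_D$ and set $q_0=P(\mathcal Ey_0)$. Writing $e_k=\mathcal Ey_k$, find $y_{k+1}\in Y_D$ such that
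$$\big(\varepsilon e_{k+1}+Q(e_k,P(q_k);e_{k+1}),\mathcal Ev\big)=(f,v)\quad\text{for all }v\in Y_0,\tag{3.1}$$
and set $q_{k+1}=Q(e_k,\lambda_k;e_{k+1})$. We allow two updates:
$$\text{(a) }\lambda_k=P(q_k),\qquad\qquad\text{(b) }\lambda_k=q_k.$$

Update (a) uses the projected multiplier throughout. Update (b) uses it only in the system matrix, which is the literal reading of [8, §6.2]. Problem (3.1) is well posed by Korn's inequality and the Lax–Milgram lemma.

A *discretization* replaces $Y_0$ by a closed subspace $Y_0^h$ of $\{v\in H^1(\Omega)^2:v=0\text{ on }\Gamma_D\}$, and $Y_D$ by a translate $Y_D^h$ of $Y_0^h$. It may add a bounded symmetric nonnegative penalty $b_h(y_{k+1},v)$ to the left side of (3.1). We call it *consistent* if, as $h\to0$:

- **(C1)** each $y\in Y_D$ is the $H^1$ limit of fields $y^h\in Y_D^h$ with $b_h(y^h,y^h)=0$;
- **(C2)** weak $H^1$ limits of sequences $v^h\in Y_0^h$ with $b_h(v^h,v^h)$ bounded belong to $Y_0$.

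The discrete regularized solution is denoted by $y^{*,h}$.

**Remark 3.1.** Consider the (cross-grid $P_1$)-$Q_0$ scheme of [8] on a rectangle with no-slip walls and squares $S$ of side $h$. Its penalty is $b_h(y,v)=\varsigma^{-1}\sum_S\int_S\operatorname{div}y\int_S\operatorname{div}v$. The scheme is consistent if $\varsigma/h^2\to0$.

Condition (C2) is immediate. For (C1) it suffices to treat $y=(\partial_2\psi,-\partial_1\psi)$ with $\psi\in C_c^\infty(\Omega)$. Let $D_i$ and $A_i$ be the centered difference and average with offsets $\pm h/2$ in direction $i$. Take the values $h^{-1}(A_1D_2\psi,-A_2D_1\psi)$ at the corners of the squares, and the exact values at their centers. Each square then has zero flux, and the $H^1$ error is $O(h)$.

### 3.2. Main results

**Proposition 3.2.** *For every starting value, $\|e_{k+1}-e^*\|\le(\gamma/\mu)\|e_k-e^*\|$. The same holds for every discretization, with $\mathcal Ey^{*,h}$ in place of $e^*$. In particular, the velocities converge globally and independently of the mesh if $\gamma<\mu$.*

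*Proof.* The map $\xi\mapsto\xi-P(\xi)$ is nonexpansive, and
$$Q(e,\lambda;e^*)-P(e^*)=\big[(e^*-P(e^*))-(e-P(e))\big]+(H-I)(e^*-e).$$
For $|\lambda|\le1$ the right side is bounded by $2|e-e^*|$. Test the error equation with $y_{k+1}-y^*$, and use $H\ge0$ and $2/\varepsilon=\gamma/\mu$. ∎

**Theorem 3.3 (instability).** *For each $\rho\in(0,1)$ there are $c,\Lambda>0$ with $c\Lambda\ge2$ such that the following holds. Let $\gamma\ge\Lambda\mu$, let $G$ be $\rho$-subcritical, and put $\Theta=c\gamma/\mu$. For update (b), assume also that $\gamma/\mu$ is transcendental.*

*Then for every $K\ge1$ and $2\le p<\infty$ there is a divergence-free $v\in C_c^\infty(\Omega)^2$ with*
$$\|\mathcal Ev\|_{L^p}\le4\big(\Theta^{-K}|G|\big)^{1/p}\tag{3.2}$$
*such that the iterates starting from $y_0=y^*+v$ satisfy*
$$\big|\{x\in G:\ |e_k|\ge1,\ |q_k|\ge1\}\big|\ \ge\ c\,\Theta^{k-K}|G|,\qquad k=1,\dots,K.\tag{3.3}$$
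*For any consistent discretization and any starting values $y_0^h\to y_0$ in $H^1$, the discrete iterates satisfy (3.3) for all small $h$.*

Since $|e^*|=|q^*|\le\rho$ on $G$, the $L^2$ errors of $e_K$ and $q_K$ are at least $(1-\rho)(c|G|)^{1/2}$. This bound does not depend on $K$, whereas the initial error tends to zero exponentially in $K$.

**Corollary 3.4 (failure of mesh independence).** *Under the hypotheses of Theorem 3.3, fix a consistent discretization. There is $\eta_0>0$ with the following property. For every $\delta>0$, every sufficiently large $K$ and all sufficiently small $h$, some starting value satisfies*
$$\|y_0^h-y^{*,h}\|_{H^1}\le\delta,\qquad\|y_K^h-y^{*,h}\|_{H^1}\ge\eta_0 .$$

Thus no error bound tending to zero with $k$ holds uniformly in $h$ on an $H^1$ ball of starting values. Moreover, the radius of any ball from which the error decreases monotonically must tend to zero with $h$.

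**Theorem 3.5 (nonconvergence).** *For all sufficiently large $\gamma/\mu$ there are a polygon, a triangulation with one interior node, and Dirichlet data with zero net flux, with the following property. For $f=0$, continuous piecewise linear velocities and one constant pressure, GSSN fails to converge from some starting values. This holds for both updates.*

## 4. The iteration on networks

### 4.1. Series-parallel networks

A *network* is a finite rooted binary tree. Each inner node is labelled *series* or *parallel* and gives positive weights $t$ and $1-t$ to its children. The volume $|\ell|$ of a leaf is the product of the weights above it. Numbers given at the leaves are extended to all nodes by weighted averaging.

A strain $\xi$ is *compatible* if it has equal values at the two children of each parallel node. A stress $\sigma$ is *equilibrated* if it has equal values at the two children of each series node. For such a pair, induction on the tree gives
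$$\textstyle\sum_\ell|\ell|\,\xi_\ell\sigma_\ell=\xi_{\rm root}\,\sigma_{\rm root}.\tag{4.1}$$

Suppose each leaf has a law $\sigma=b+a\xi$ with $a>0$. The root strain then determines a unique compatible and equilibrated solution. Each subtree obeys a law of the same form, computed from
$$\begin{aligned}
\text{parallel:}\quad&a=ta_1+(1-t)a_2,&&b=tb_1+(1-t)b_2,\\
\text{series:}\quad&\frac1a=\frac t{a_1}+\frac{1-t}{a_2},&&\frac ba=\frac{tb_1}{a_1}+\frac{(1-t)b_2}{a_2}.
\end{aligned}\tag{4.2}$$

We run the scalar version of GSSN on a network, with the same root strain $r$ in every step. Step $k$ leads from time $k-1$ to time $k$. A leaf in state $(e,q)$, with $s=\operatorname{sgn}e$, has the following law and update:
$$\begin{aligned}
|e|<1:\quad&\sigma=\kappa\xi,&&q_+=e_+,\\
|e|\ge1:\quad&\sigma=P(q)+\Big(\varepsilon+\frac{s-P(q)}e\Big)\xi,&&q_+=s+(\lambda-s)\Big(1-\frac{e_+}e\Big).
\end{aligned}\tag{4.3}$$
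For $\varepsilon\le1$, every leaf, and hence every subtree, has at all times
$$\varepsilon\le a\le3,\qquad|b|\le1.\tag{4.4}$$
A leaf that has just become active has $q=e$, so its law is $\sigma=s+\varepsilon\xi$.

### 4.2. Self-reproducing cells

Fix $\rho$, and choose rational numbers $\beta,\phi$ and an integer $N$ with
$$0<\beta\le\frac{1-\rho}{20},\qquad\frac{32\varepsilon}{\beta^2}\le\phi\le\frac{40\varepsilon}{\beta^2},\qquad N=4\lceil\varepsilon^{-1/2}\rceil .$$
The number $\beta$ depends only on $\rho$. Throughout, $\varepsilon$ is small in terms of $\beta$. Note that $N\phi\to0$ as $\varepsilon\to0$.

We define *cells* $T_j^\pm$ of generation $j$. The cells $T_0^\pm$ are single leaves, marked with their sign. For $j\ge1$, the cell $T_j^+$ is the top node $L_0$ of the following ladder.

- $L_N$ is a leaf $R_N$, and $t_N=1$.
- For $0\le i<N$, $L_i$ is a parallel node. Its children are a leaf $R_i$ of weight $t_i$ and a node $S_{i+1}$. Here $t_i=\beta$ for even $i$ and $t_i=\frac12$ for odd $i$.
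- For $1\le i\le N$, $S_i$ is a series node. Its children are a subcell $C_i$ of weight $\phi$ and the node $L_i$. The subcell is a copy of $T_{j-1}^+$ for odd $i$ and of $T_{j-1}^-$ for even $i$.

The cell $T_j^-$ is obtained by exchanging all signs. The leaves $R_i$ are the *rungs* of the cell. The subcells occupy at most a fraction $4\phi$ of its volume.

Let $x_i,F_i$ be the strain and stress of $L_i$, and let $u_i$ be the strain of $C_i$. Then $R_i$ has strain $x_i$ and $C_i$ has stress $F_i$. If all rungs have the inactive law, then
$$F_i=t_i\kappa x_i+(1-t_i)F_{i+1},\qquad x_{i-1}=\phi u_i+(1-\phi)x_i.\tag{4.5}$$

The *defect* of a law is $\max_{|\sigma|\le1}|\kappa\xi(\sigma)-\sigma|$. If it is at most $\Delta$, then $|\kappa\xi-\sigma|\le\Delta\max(1,|\sigma|)$ for all $\sigma$.

**Lemma 4.1.** *Suppose that the rungs of a cell have the inactive law and that its subcells have defect at most $\Delta$, where $8N\phi\Delta\le1$. Then the cell has defect at most $8\phi\Delta$. If $|F_0|\le1$, all $F_i$ and $\kappa x_i$ differ from $F_0$ by at most $8N\phi\Delta$.*

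*Proof.* Let $|F_0|\le1$, $M=\max(1,\max_i|F_i|)$ and $z_i=\kappa x_i-F_{i+1}$ for $i<N$. By (4.5),
$$F_i-F_{i+1}=t_iz_i,\qquad\kappa x_i-F_i=(1-t_i)z_i,$$
$$z_{i-1}=\phi(\kappa u_i-F_i)+(1-\phi)(\kappa x_i-F_i),$$
and $\kappa x_N=F_N$. Every second factor $1-t_i$ equals $\frac12$, so $|z_i|\le4\phi\Delta M$. Hence $F_i$ and $\kappa x_i$ differ from $F_0$ by at most $4N\phi\Delta M\le M/2$. This gives $M\le2$, and both assertions follow. ∎

We call a subtree a *source* of sign $\pm$ if its law satisfies $a\le2\varepsilon$ and $\pm b\ge1-6\beta$.

**Lemma 4.2.** *Suppose that, at some time, the rungs of a positive cell are inactive and each subcell is a source of its own sign. If $|F_0|\le4$ in the next step, then*
$$F_1\ge1-7\beta,\qquad(-1)^{i+1}x_i>\tfrac32\quad(1\le i<N).$$
*If moreover $|F_0|\le\rho+2\beta$, the cell is a positive source after this step. The same holds with all signs reversed.*

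*Proof.* Let $M=\max_i|F_i|$. By (4.5), $|x_i|\le2M/\beta$ and $|u_i|\le4M/(\beta\phi)$. If $b_i$ is the offset in the law of $C_i$, then
$$|F_i-b_i|\le2\varepsilon|u_i|\le\beta M/4 .$$
Thus $M\le4$ and $(-1)^{i+1}F_i\ge1-7\beta$ for $i\ge1$. For $1\le i<N$, (4.5) now gives $(-1)^{i+1}\kappa x_i\ge3(1-7\beta)\ge1.95$, which proves the first part.

If $|F_0|\le\rho+2\beta$, then also
$$\beta\kappa x_0\le1-18\beta-(1-\beta)(1-7\beta)\le-10\beta .$$
So every rung $R_i$ with $i<N$ has just become active, and its new law is $(-1)^{i+1}+\varepsilon\xi$. About the subcells and $R_N$ we now use only (4.4).

Let $B_i+A_i\xi$ be the new law of $L_i$. By (4.2),
$$A_i\le t_i\varepsilon+\frac{1-t_i}{1-\phi}A_{i+1}.$$
For even $i$ this yields $A_i\le0.6\,\varepsilon+0.6\,A_{i+2}$. Since $0.6^{N/4}=o(\varepsilon)$, we obtain $A_i\le2\varepsilon$ for even $i\le N/2$, and then for odd $i<N/2$.

For $1\le i\le N/2$, the offset of $S_i$ is a convex combination of the offsets of $C_i$ and $L_i$. The weight of $C_i$ in it is at most $\phi A_i/((1-\phi)\varepsilon)\le3\phi$, so this offset is at least $B_i-6\phi$. For even $i\le N/2-2$ it follows that
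$$1-B_i\le2\beta+9\phi+\tfrac12(1-B_{i+2}).$$
Therefore $1-B_0\le4\beta+18\phi+2^{1-N/4}\le6\beta$. ∎

We next choose the initial state of $T_j^\pm$, $j\ge1$. Let $\theta_\ell=\pm3$ at the leaves of generation zero, according to their signs, and $\theta_\ell=0$ elsewhere. Let $e_0$ solve the network with laws $\sigma=\kappa(\xi-\theta_\ell)$ and root strain $r$, and set $q_0=P(e_0)$. Then $e_{0,\ell}=r+c_\ell$, with rational numbers $c_\ell$ independent of $r$.

Denote by $\kappa r+d^\pm_{jk}(r)$ the root stress of $T_j^\pm$ in step $k$.

**Proposition 4.3.** *Let $|r|\le\rho$ and $j\ge1$.*

1. *$\sum_\ell|\ell|\,|c_\ell|^p\le4^p(4\phi)^j$ for $p\ge2$.*
2. *$|d_{jk}^\pm|\le5$ for all $k\ge1$. Moreover $|d_{jk}^\pm|\le\frac3\beta(8\phi)^{j-k}$ for $k<j$, and $\pm d_{jj}^\pm\ge\beta$.*
3. *At time $j$, the outermost rung $R_1$, whose volume is at least $0.45$, satisfies $q=e$ and $|e|>\frac32$.*

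*Proof.* We show for $0\le k<j$ that, at time $k$, all cells of generation $k$ are sources of their own signs and all rungs of higher generations are inactive.

Consider the linear problem that determines $e_k$. In it, the cells of generation $k$ have defect at most $3/\beta$. For $k=0$ this is clear. For $k\ge1$, their rung $R_0$ has the inactive law by induction, so that $a\ge\beta\kappa$, while $|b|\le1$.

All rungs of higher generations have the inactive law. By Lemma 4.1, the cells of generation $k+i$ have defect at most $\Delta_i=\frac3\beta(8\phi)^i$. Since $|\kappa r|\le\rho+\beta$, the root stress has modulus at most one and differs from $\kappa r$ by at most $\Delta_{j-k}$.

Now descend through the generations with Lemma 4.1. The stresses of all higher rungs, and of all cells of generation $k$, differ from $\kappa r$ by at most
$$(N+1)\sum_{i\ge1}\Delta_i\le\beta .$$
Their moduli are therefore at most $\rho+2\beta<1$, and the higher rungs are inactive at time $k$. For $k\ge1$, Lemma 4.2 shows that the cells of generation $k$ become sources. For $k=0$ we have $|c_\ell-\theta_\ell|\le\beta$, so the leaves of generation zero are active with law $\pm1+\varepsilon\xi$. This completes the induction.

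By (4.1), $\sum|\ell|c_\ell(c_\ell-\theta_\ell)=0$. Hence $\sum|\ell|c_\ell^2\le9(4\phi)^j$, and the first assertion follows from $|c_\ell|\le4$.

By (4.4), the root stress always has modulus at most $4$. This gives $|d_{jk}^\pm|\le5$ and allows us to apply Lemma 4.2 in step $j$. That lemma yields the third assertion. Since $x_0=r$, it also yields
$$\pm d_{jj}^\pm=\pm(1-\beta)(F_1-\kappa r)\ge\beta.\qquad∎$$

### 4.3. Avoiding the discontinuity

The laws (4.3) jump at $|e|=1$, so we must exclude this value. This is the only place where transcendence is used.

**Lemma 4.4.** *Fix $j$ and $K$. For update (b), let $\varepsilon$ be transcendental. For all but finitely many $r$, no leaf of $T_j^\pm$ has $|e_{k,\ell}|=1$ at a time $k\le K$.*

*Proof.* By induction on $k$, the real line minus a finite set splits into intervals with the following property. On each of them, every leaf has a fixed status at each time (inactive, or active with a fixed sign), and $e_{k,\ell}$, $q_{k,\ell}$, $P(q_{k,\ell})$ agree with rational functions of $r$ over $\mathbb Q(\varepsilon)$.

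Fix one interval. Its rational functions satisfy the network equations and (4.3), with the statuses frozen, as identities. It suffices to show that no $e_{k,\ell}$ is the constant $\pm1$. This is clear for $k=0$.

For (a), let $r\to\infty$ in these functions. We claim that each $e_{k,\ell}/r$ has a positive limit, and that the function representing $P(q_{k,\ell})$ is bounded at active leaves. This holds for $k=0$. If it holds at time $k$, the offsets in (4.3) are bounded and the slopes tend to $\kappa$ or $\varepsilon$. Hence $e_{k+1}/r$ tends to the strain in a network with positive slopes, zero offsets and root strain one. That strain is positive at every leaf.

At a newly active leaf, $P(q_{k+1})=\pm1$. At a leaf that remains active, $q_{k+1}$ is bounded by (4.3), and $P(q_{k+1})$ is represented by $q_{k+1}$ or by $\pm1$. This proves the claim.

For (b), the weights are rational and $\varepsilon$ is transcendental, so the identities remain valid with $\varepsilon$ as an indeterminate. Keep the network fixed, fix a transcendental $r$, and let $\varepsilon\to\infty$. Inductively, the multipliers stay bounded, the slopes are $\varepsilon+O(1)$, and $e_{k,\ell}\to r\ne\pm1$ for $k\ge1$. ∎

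## 5. Instability of the flow iteration

### 5.1. Balancing the mean stress

To leave the surrounding flow undisturbed, we need a network with root strain $r$ and root stress exactly $\kappa r$ in every step up to $K$. Set
$$c=\frac{\beta^4}{32000},\qquad\Theta=\frac{c\gamma}\mu=\frac{\beta^4}{16000\,\varepsilon},\qquad\text{so that}\qquad8\phi\Theta\le\frac{\beta^2}{50}.$$

**Lemma 5.1.** *For $|r|\le\rho$ there are weights $\omega_j^\pm(r)$, $1\le j\le K$, Borel in $r$, such that*
$$\omega_j^\pm\ge\tfrac\beta{44}\Theta^{j-K},\qquad\omega_j^++\omega_j^-\le\tfrac12\Theta^{j-K},\qquad\sum_{j,\pm}\omega_j^\pm d_{jk}^\pm=0\quad(1\le k\le K).$$

*Proof.* Write $\omega_j^\pm=\frac\beta{44}\Theta^{j-K}(1+\zeta_j^\pm)$, where $\zeta\in\mathbb R^K$ and $\zeta_j^\pm=\max(\pm\zeta_j,0)$. The equations become
$$\zeta_k^+d_{kk}^++\zeta_k^-d_{kk}^-=-d_{kk}^+-d_{kk}^--\sum_{j\ne k,\,\pm}\Theta^{j-k}(1+\zeta_j^\pm)d_{jk}^\pm .$$
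By Proposition 4.3, the left side is increasing in $\zeta_k$ with slopes at least $\beta$. Moreover, for small $\varepsilon$,
$$\sum_{j\ne k,\,\pm}\Theta^{j-k}|d_{jk}^\pm|\le\frac{10}{\Theta-1}+\frac6\beta\sum_{i\ge1}(8\phi\Theta)^i\le\frac\beta2 .$$
Inverting the left side therefore gives a contraction in the maximum norm. Its fixed point is Borel in $r$ and satisfies $\|\zeta\|_\infty\le20/\beta+1$. This implies the stated bounds. ∎

Let $\mathcal N(r)$ be the parallel connection of all cells $T_j^\pm$, $1\le j\le K$, with weights $\omega_j^\pm(r)$, and of one leaf in the state $(r,r)$ carrying the remaining weight. Each component has root strain $r$ and evolves as in Section 4. The root stress of $\mathcal N(r)$ equals $\kappa r$ in steps $1,\dots,K$.

### 5.2. Realization by laminates

The next lemma is the standard laminate construction, cf. [15], adapted to incompressible fields.

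**Lemma 5.2.** *Let $m$ be a measurable field of symmetric trace-free unit matrices on $G$. Consider a fixed tree whose weights depend measurably on $x\in G$. Let finitely many compatible strains $\xi_\ell(x)$ and equilibrated stresses $\tau_\ell(x)$ be given, all bounded, measurable and with root value zero.*

*For $\eta>0$ and $2\le p<\infty$ there is a measurable partition $G=\bigcup_\ell G_\ell$ with $\big||G_\ell|-\int_G|\ell|\,dx\big|\le\eta$, such that each of the fields*
$$\xi=\sum_\ell1_{G_\ell}\xi_\ell\,m,\qquad\tau=\sum_\ell1_{G_\ell}\tau_\ell\,m$$
*has the following property.*

1. *The distance from $\xi$ to $\mathcal Ev$ is at most $\eta$ in $L^2$ and in $L^p$, for some divergence-free $v\in C_c^\infty(\Omega)^2$.*
2. *$|(\tau,\mathcal Ev)|\le\eta\|\mathcal Ev\|$ for all $v\in Y_0$.*

*Proof.* After uniform approximation by simple functions, we can work separately on finitely many subsets where $m$ and the weights are constant. Choose unit vectors $\nu,\nu'$ with
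$$m=\sqrt2\,\operatorname{sym}(\nu^\perp\otimes\nu)=\pm\tfrac1{\sqrt2}\big(I-2\nu'^\perp\otimes\nu'^\perp\big).$$
Let $\pi$ be the periodic extension of $1_{[0,t)}-t$ from $[0,1)$, and let $\pi_2$ be a periodic second primitive of $\pi$. Let $\chi\in C_c^\infty(\Omega)$.

For $\psi=\delta^2\chi\,\pi_2(x\cdot\nu/\delta)$ we have
$$\sqrt2\,\mathcal E\nabla^\perp\psi=\chi\,\pi(x\cdot\nu/\delta)\,m+O(\delta).$$
With $\nu'$ in place of $\nu$ we have instead
$$\operatorname{cof}D^2\psi=\chi\,\pi(x\cdot\nu'/\delta)\,\nu'^\perp\otimes\nu'^\perp+O(\delta).$$
The tensor $\operatorname{cof}D^2\psi$ is symmetric, divergence free and compactly supported. It is therefore orthogonal to $\mathcal EY_0$, as is every multiple of $I$.

Consequently, as $\delta\to0$, the field $\chi\,\pi(x\cdot\nu/\delta)m$ has the first property, after mollification of $\psi$, and $\chi\,\pi(x\cdot\nu'/\delta)m$ has the second, with errors tending to zero. By density this remains true for bounded measurable $\chi$.

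We build the partition from the root downwards. At a series node, split the current set according to whether the fractional part of $x\cdot\nu/\delta$ is below $t$. At a parallel node, use $\nu'$. Replace the value at the node by the values at its children.

This changes each field by the corresponding oscillation times $\chi m$, where $\chi$ is the indicator of the current set times the difference of the two children's values. The change in a strain vanishes at parallel nodes, and the change in a stress vanishes at series nodes. Choosing the finitely many periods successively small proves both properties. The volume estimates follow because the oscillations tend weakly to zero. ∎

### 5.3. Proof of Theorem 3.3

*Step 1: comparison fields.* On $G$ write $e^*=q^*=r(x)m(x)$, where $0<r\le\rho$ a.e. and $m$ is trace free with $|m|=1$. Consider the networks $\mathcal N(r(x))$. Apply Lemma 5.2, with $\eta=1/n$, to their strains minus $r$ at times $0,\dots,K$, and to their stresses minus $\kappa r$ in steps $1,\dots,K$. These families are bounded by (4.4).

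On $G_\ell$, let $\tilde e_k,\tilde q_k,\tilde\sigma_k$ be the strain, multiplier and stress of the leaf $\ell$, multiplied by $m$. Outside $G$, let them equal $e^*$, $q^*$, $\varepsilon e^*+q^*$. The dependence on $n$ is suppressed. Pointwise,
$$\tilde\sigma_{k+1}=\varepsilon\tilde e_{k+1}+Q(\tilde e_k,P(\tilde q_k);\tilde e_{k+1}),\qquad\tilde q_{k+1}=Q(\tilde e_k,\tilde\lambda_k;\tilde e_{k+1}).\tag{5.1}$$

For a.e. $x$, the arguments in (5.1) range over a finite set independent of $n$, and $Q$ is continuous at each of them. On $G$ this follows from Lemma 4.4 and Definition 2.1. Outside $G$ it holds because $Q$ is continuous wherever $\xi=e$. Also $|\tilde e_k|\le|e^*|+C$, uniformly in $n$.

Lemma 5.2 provides $\tilde y_k\in Y_D$, with $\tilde y_k-y^*$ smooth and compactly supported, such that
$$\|\mathcal E\tilde y_k-\tilde e_k\|\le\tfrac1n\quad(k\ge0),\qquad|(\tilde\sigma_k,\mathcal Ev)-(f,v)|\le\tfrac1n\|\mathcal Ev\|\quad(k\ge1,\ v\in Y_0).$$
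Take $y_0=\tilde y_0$. By Proposition 4.3 and Lemma 5.1,
$$\limsup_{n\to\infty}\|\mathcal E(y_0-y^*)\|_{L^p}^p\le4^p|G|\sum_{j=1}^K\tfrac12\Theta^{j-K}(4\phi)^j\le\tfrac12\,4^p\,\Theta^{-K}|G|.$$
Hence (3.2) holds for large $n$.

*Step 2: discretization.* The undiscretized iteration is itself a consistent discretization, so it suffices to prove the last assertion of the theorem. Suppose that it fails for infinitely many $n$. For each such $n$, there are a consistent discretization and starting values $y_0^h\to y_0$ for which (3.3) fails at arbitrarily small $h$.

Put $\|v\|_h^2=\|\mathcal Ev\|^2+b_h(v,v)$. By (C1), (C2) and weak compactness, we can choose such an $h$ so small that $\|\mathcal Ey_0^h-\tilde e_0\|\le2/n$ and, for $1\le k\le K$,
$$\|\mathcal E\tilde y_k^h-\tilde e_k\|\le\tfrac2n,\qquad|(\tilde\sigma_k,\mathcal Ev)-(f,v)|\le\tfrac2n\|v\|_h\quad(v\in Y_0^h).\tag{5.2}$$
Here $\tilde y_k^h\in Y_D^h$ and $b_h(\tilde y_k^h,\cdot)=0$. Let $(y_k,q_k)$ denote the corresponding discrete iterates.

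*Step 3: the iterates follow the comparison fields.* We claim that $e_k-\tilde e_k$ and $q_k-\tilde q_k$ tend to zero in measure as $n\to\infty$. This holds for $k=0$. Assume it for some $k<K$, and set
$$W=Q(e_k,P(q_k);\tilde e_{k+1})-Q(\tilde e_k,P(\tilde q_k);\tilde e_{k+1}).$$
The continuity noted in Step 1 gives $W\to0$ in measure. Since $|W|\le2+4|\tilde e_{k+1}|$, dominated convergence gives $\|W\|\to0$.

Test the Newton equation with $v=y_{k+1}-\tilde y_{k+1}^h$. The operator $H$ is positive semidefinite with norm at most two, so (5.1) and (5.2) yield
$$\varepsilon\|v\|_h^2\le\big(C/n+\|W\|\big)\|v\|_h,$$
with an absolute constant $C$. Thus $\|e_{k+1}-\tilde e_{k+1}\|\to0$. The continuity of $Q$ then gives $q_{k+1}-\tilde q_{k+1}\to0$ in measure, which proves the claim.

*Step 4: conclusion.* On the set $G_\ell$ belonging to the outermost rung $R_1$ of the component $T_k^+$, we have $|\tilde e_k|=|\tilde q_k|>\frac32$. The limit of its measure is at least
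$$0.45\,\tfrac\beta{44}\,\Theta^{k-K}|G|>c\,\Theta^{k-K}|G|.$$
By Step 3, (3.3) holds for all large $n$, contrary to our choice. All smallness conditions on $\varepsilon$ depended only on $\rho$, and they determine $\Lambda$. ∎

*Proof of Corollary 3.4.* Take $y^h\to y^*$ as in (C1) and test the discrete regularized equation with $y^{*,h}-y^h$. The monotonicity of $P$ and (C2) give $y^{*,h}\to y^*$ in $H^1$. Now apply Theorem 3.3 with $p=2$, use Korn's inequality, and approximate $y_0$ by (C1). ∎

## 6. A nonconvergent finite element iteration

We now prove Theorem 3.5, in the scaled variables of Section 2.

### 6.1. The discrete problem

Let $0<w<\frac18$. Consider the polygon symmetric about both axes whose vertices in the first quadrant are
$$(w/2,1),\quad(1,8),\quad(2,8),\quad(3,0).$$
Add the midpoint of the edge from $(w/2,1)$ to $(1,8)$, and its mirror images, as nodes. Join every boundary node to the origin.

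At the four listed vertices prescribe the horizontal velocities $0$, $10\sqrt2$, $10\sqrt2$ and $U$, where $U$ is large. At the added midpoint prescribe tangential velocity $U$. Extend the data by mirror symmetry, and choose the normal velocity at the midpoints so that the net flux vanishes. The single incompressibility constraint then holds automatically.

By symmetry, the velocity at the origin stays horizontal during the iteration if it is so initially. Write it as $(2\sqrt2\,z,0)$. The discrete solution is $z=0$.

On the three pairs of triangles with horizontal bases, the strain is a fixed unit matrix times
$$e^1=\frac{z+5}4,\qquad e^2=2z,\qquad e^3=\frac{z-5}4,$$
respectively. The areas of these triangles are $4$, $w/2$ and $4$. After division by two, the Newton equation for the next value $t$ of $z$ is
$$\varepsilon A(w)\,t+Q^1(t)+wQ^2(t)+Q^3(t)+J(t)=0.\tag{6.1}$$
Here $Q^i$ is the scalar linearized multiplier on the $i$th pair, and $J$ collects the multiplier terms from the other triangles. The viscous term has no constant part, by mirror symmetry. Its coefficient $A$ is continuous and positive up to $w=0$. The left side of (6.1) is strictly increasing in $t$.

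For small $\varepsilon$, choose $w$ with $\varepsilon A(w)=w/6$. Then $w\to0$ as $\varepsilon\to0$.

On every other triangle, the boundary edge is stretched or compressed at a rate of order $U$. For $|z|,|t|\le10$, the linearized multiplier there differs by $O(1/U)$ from the direction of the strain at $z=0$. The contributions of these directions cancel by symmetry. We can therefore fix $U$ so large that $|J|\le w^2$ in this range.

### 6.2. An invariant set of states

Let $\mathcal A$ be the set of states with
$$1-w^{1/2}\le z<1,\qquad|q^1-1|\le w^{4/3},\qquad|q^2-1|\le w^{1/2},\qquad-1-w^{3/4}\le q^3\le-1 .$$
It contains the starting values with $z\in[1-w,1)$. On an active triangle with sign $s$, both updates satisfy
$$Q=s+(P(q)-s)(1-\xi/e),\qquad|q_+-s|\le|q-s|\,|1-e_+/e|.\tag{6.2}$$
We follow three steps from $\mathcal A$. All estimates are uniform as $w\to0$.

*First step.* All three pairs are active, and (6.1) reads $w(t/6+1+o(1))=0$. Hence $z'=-6+o(1)$. By (6.2), the new multipliers satisfy $q^2=1+o(1)$ and $q^3=-1+O(w^{3/4})$.

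*Second step.* The first pair is now inactive. Moreover,
$$Q^2(t)=1+t/3+o(1),\qquad Q^3(t)=-1+\alpha(t-z'),\qquad0\le\alpha=O(w^{3/4}).$$
Equation (6.1) becomes
$$\frac{t+1}4+\alpha(t-z')+w\Big(1+\frac t2+o(1)\Big)=0 .$$
Its left side is positive at $t=-1$. Thus $z''<-1$ and $z''=-1+O(w^{3/4})$. We still have $q^2=O(1)$ and $q^3=-1+O(w^{3/4})$.

*Third step.* The first pair is again inactive, and (6.1) reads
$$\frac{t+1}4+w\Big(\frac t6-1\Big)+O\big(w^{3/4}|t-z''|+w^2\big)=0 .$$
Hence $z'''=-1+\frac{14}3w+o(w)$. The new multipliers are
$$q^1=1+\tfrac76w+o(w),\qquad q^2=-1+O(w^{3/4}),\qquad q^3=-1+O(w^{3/2}).$$

For small $w$, this state lies in the image of $\mathcal A$ under the symmetry $(z,q^1,q^2,q^3)\mapsto(-z,-q^3,-q^2,-q^1)$. After six steps the iteration is therefore back in $\mathcal A$. The values of $z$ remain forever close to the repeating sequence
$$1,\ -6,\ -1,\ -1,\ 6,\ 1,$$
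which proves Theorem 3.5. ∎

## 7. Conclusions

For $\gamma<\mu$, the undamped primal-dual Newton method converges globally and independently of the mesh. For large $\gamma/\mu$, the regime in which the regularization approximates a Bingham fluid, it has neither property in general. Under the hypotheses of Theorem 3.3, the solution is not even a stable fixed point in the energy norm. The descent property of the Newton directions therefore cannot replace a globalization, and no convergence theory that is uniform in the mesh exists on $H^1$ neighborhoods.

The results have the following limits. The constant $\Lambda$ has not been optimized and is far above the values of $\gamma/\mu$ used in [8]. Our starting values are specially constructed; they are not the Stokes initialization, and they are not close to the solution in $W^{1,\infty}$. Theorem 3.3 controls an arbitrary finite number of steps, whereas an infinite nonconvergent orbit is obtained only on the special mesh of Section 6. Methods with a line search are not covered.
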